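\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathsf F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The loss of Fisher information in quantum statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barndorff-Nielsen and Gill (2000) proved that a curve of pure spin-half
states has a measurement attaining the quantum information bound at
every parameter value only if it lies on a great circle. They also
showed that on $n$ copies the bound can still be attained to first order.

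We determine how much information has to be lost. For every smooth arc
of pure states, in any finite dimension, there are joint measurements on
$n$ copies, not depending on the parameter, whose \emph{total} loss of
Fisher information tends to zero. If the arc has curvature $\kappa\ne0$
and quantum information $I$, the smallest possible loss is
$I\kappa^2/\sqrt{\log n}$, up to absolute constant factors.

States of full rank behave differently. For such states, provided they
do not commute with their derivative, the smallest loss converges to a
limit which is positive unless $\kappa=0$. We compute this limit exactly.
\end{abstract}

\section{Introduction}

Barndorff-Nielsen and Gill (2000) asked whether the information bound of
Helstrom (1967) and Braunstein and Caves (1994) can be attained by
someone who does not know the parameter. The bound says that the Fisher
information $i(\theta;M)$ in a measurement $M$ on $n$ copies of a state
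$\rho(\theta)$ is at most $nI(\theta)$, where $I$ is the quantum
information. For a curve of pure spin-half states they proved that one
measurement can give equality at all $\theta$ precisely when the curve
lies on a great circle. For other models they gave a two-stage procedure
which is efficient to first order.

Later work has followed these two lines separately. Exact attainability
was settled for unitary pure state models and projective measurements by
Toscano, Bastos and de Matos Filho (2017), who found in particular that
the skewness of the generator must vanish. Miyazaki and Matsumoto (2022)
obtained uniformly attaining measurements for pure state models with an
antiunitary symmetry. For states of full rank, Nagaoka (1987) had already
shown that the quantum scores at different parameter values must commute.
First order attainability has been proved in great generality; see Gill
and Massar (2000), the papers in Hayashi (2005), Fujiwara (2006),
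Matsumoto (2010) and Yang, Chiribella and Hayashi (2019). In terms of the
\emph{loss of information}
\[
 D(\theta;M)=nI(\theta)-i(\theta;M),
\]
the first line of work decides when $D$ can vanish identically, and the
second corresponds to $D=o(n)$. More is known in some symmetric models.
Wiseman and Killip (1997) compared higher order terms in the variances of
particular optical phase measurements. Taherpour, Taherpour and Khattab
(2026) gave a joint measurement of the direction of a mixed spin-half
state whose Fisher information is optimal up to $O(1)$. We know of no
earlier determination of the smallest loss over all joint measurements.

Here we find its size. It is governed by a curvature $\kappa(\theta)$,
which for pure spin-half states is twice the geodesic curvature of the
curve on the sphere, and for unitary pure state models is minus the
skewness of the generator. For pure states the smallest loss has the order
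\[
 I(\theta)\,\kappa(\theta)^2/\sqrt{\log n}.
\]
The lower bound is a quantitative form of the great circle theorem, valid
in every finite dimension and for all joint measurements. The upper bound
says that, out of $n$ particles, one need waste only a vanishing fraction
of the information in \emph{one} particle. By comparison, an inefficient
first stage on $n^\alpha$ particles loses an amount of order $n^\alpha$.
For states of full rank the smallest loss tends to an explicit positive
multiple of $I\kappa^2$. The idea of studying the limiting loss of Fisher
information, and of expressing it by a curvature, comes from the
classical theory of Fisher, Rao and Efron; see Efron (1975). There the
loss is caused by reducing the data to an estimator. Here it is caused by
the measurement, and the curvature is a different one.

Section 2 fixes the notation and states the two theorems. In Section 3 we
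construct the measurements for pure states, and in Section 4 we show that
their rate cannot be improved. Section 5 treats states of full rank. In
Section 6 we return to spin-half models and list what remains open.

\section{Expected information and its loss}

Let $\Theta$ be a compact interval. Let $\rho(\theta)$ be a state on a
finite dimensional Hilbert space $\mathcal H$, one-to-one and infinitely
differentiable on a neighbourhood of $\Theta$. We suppose that the states
are all pure or all of full rank. Write $A\circ B=\half(AB+BA)$, and use
a dot for $\partial/\partial\theta$. The quantum score $\lambda$ is the
self-adjoint solution of $\dot\rho=\rho\circ\lambda$; for pure states we
take $\lambda=2\dot\rho$. We assume that $I=\tr\rho\lambda^2$ is positive
everywhere, and define
\[
 \kappa=-\ii\,I^{-3/2}\,\tr\rho[\lambda,\dot\lambda].
\]
A measurement $M$ on $\mathcal H^{\otimes n}$ has an operator density
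$m(z)\ge0$ with respect to some measure $\mu$. Its outcome has density
$p=\tr\rho^{\otimes n}m$, and
$i(\theta;M)=\int_{p>0}\dot p^2/p\,d\mu$. Below, $M_n$ always denotes a
measurement on $n$ copies which does not depend on $\theta$.

\begin{theorem}
There are absolute constants $0<c_1<c_2$ such that the following holds
for every pure state model as above.

\noindent{\rm(a)} There are measurements $M_n$ such that, uniformly on
$\Theta$,
\[
 D(\theta;M_n)\le c_2\,\frac{I(\theta)\kappa(\theta)^2}{\sqrt{\log n}}
 +O(n^{-1/2}).
\]
{\rm(b)} For all measurements $M_n$ and every interval $U\subset\Theta$,
\[
 \liminf_{n\to\infty}\sqrt{\log n}\int_U D(\theta;M_n)\,d\theta
 \ge c_1\int_U I\kappa^2\,d\theta .
\]
\end{theorem}

For states of full rank we need one more number. Let $\Gamma$ be the
quantum score, and $J$ the quantum information, for the rotation of two
copies generated by $\lambda\otimes\lambda$:
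\begin{equation}\label{Gamma}
 \rho^{\otimes2}\circ\Gamma=\ii[\rho^{\otimes2},\lambda\otimes\lambda],
 \qquad J=\tr\rho^{\otimes2}\Gamma^2 .
\end{equation}
In an eigenbasis of $\rho$, with eigenvalues $p_a$,
\begin{equation}\label{J}
 J=2\sum_{a,b,c,d}\frac{(p_ap_c-p_bp_d)^2}{p_ap_c+p_bp_d}\,
 |\lambda_{ab}|^2|\lambda_{cd}|^2 .
\end{equation}

\begin{theorem}
Suppose that $\rho$ has full rank and $[\rho,\dot\rho]\ne0$ throughout
$\Theta$. Then $J>0$. Put $\Delta=2I^3\kappa^2/J$.

\noindent{\rm(a)} There are measurements $M_n$ such that
$D(\theta;M_n)\le\Delta(\theta)+o(1)$ uniformly on $\Theta$.

\noindent{\rm(b)} For all measurements $M_n$ and every interval
$U\subset\Theta$,
\[
 \liminf_{n\to\infty}\int_U D(\theta;M_n)\,d\theta\ge\int_U\Delta\,d\theta .
\]
\end{theorem}

In particular $\inf_M\sup_\theta D(\theta;M)$ tends to $\max\Delta$ in
Theorem 2. In Theorem 1 it has the exact order $(\log n)^{-1/2}$ unless
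$\kappa$ vanishes identically.

An increasing change of parameter leaves $\kappa$ unchanged and
multiplies $D$, $I$ and $\Delta$ by the same factor. Since $D\ge0$, lower
bounds on all intervals imply the same bounds with any continuous
positive weight. So we may assume, until Section 6, that $I\equiv4$.

We use the parallel purification of Uhlmann (1986). Take
$\mathcal K=\mathbb C$ for pure states and $\mathcal K=\mathcal H$ for
full rank. Let $\psi(\theta)\in\mathcal H\otimes\mathcal K$ solve
$\dot\psi=\half\lambda\psi$ and purify $\rho$ at one point, hence at all
points. Then $\ip{\psi}{\dot\psi}=0$, $\|\dot\psi\|=1$ and
$\ip{\dot\psi}{\ddot\psi}=\ii\kappa$. Put
\[
 \eps=n^{-1/2},\qquad \Psi(t)=\psi(\eps t)^{\otimes n},\qquad
 \ell(t)=D(\eps t;M)/(4n),
\]
and use a prime for $\partial/\partial t$. Then $\|\Psi''\|$ is bounded,
and
\begin{equation}\label{local}
 \ip{\Psi}{\Psi'}=0,\quad \|\Psi'\|=1,\quad \ip{\Psi}{\Psi''}=-1,\quad
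 \im\ip{\Psi'}{\Psi''}=\eps\kappa(\eps t).
\end{equation}
Call $f_z(t)=m(z)^{1/2}\Psi(t)$ the \emph{amplitude} of the outcome $z$,
so that $p=\|f\|^2$. Completing the square gives
\begin{equation}\label{loss}
 \ell(t)=\min_a\int\|f_z'(t)-a(z)f_z(t)\|^2\,\mu(dz).
\end{equation}
The minimum is over real functions $a$, and is attained at $a=p'/(2p)$.

For pure states we may split $m(z)$ into terms of rank one, which does
not increase the loss. The amplitudes are then complex numbers
$f_z(t)=(V\Psi(t))(z)$, where $V:\mathcal H^{\otimes n}\to L^2(\mu)$ is
an isometry. Conversely every such isometry defines a measurement.
Formula \eqref{loss} says that information is lost when the phase of an
amplitude moves.

Throughout, $n$ is large and $C$ denotes an absolute constant. Constants
implied by $O(\cdot)$ may depend on the model, but not on $n$, $\theta$
or $t$.

\section{Near attainability for pure states}

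We prove Theorem 1(a). The plan is to find amplitudes with slowly moving
phases whose inner products almost agree with
$K(s,t)=\ip{\Psi(s)}{\Psi(t)}$. Real amplitudes cost nothing, so only the
imaginary part of $K$ has to be paid for. We pay little for it by letting
the phases move mainly near the zeros of the amplitudes. There are three
ingredients: an expansion of $K$, a family of amplitudes which produces
its leading imaginary term, and the positivity of what is left over.

\paragraph{The expansion.}
Let $\Theta_1$ be a slightly larger compact interval with $\Theta$ in its
interior, and put $T=\Theta/\eps$, $T_1=\Theta_1/\eps$. Near the diagonal,
\[
 \log\ip{\psi(\theta_1)}{\psi(\theta_2)}
 =-\half(\theta_2-\theta_1)^2+(\theta_2-\theta_1)^3q(\theta_1,\theta_2),
\]
where $q$ is smooth and $q(\theta,\theta)=-\ii\kappa(\theta)/6$. Let
$v\in T_1$, $\theta=\eps v$, $|x|,|y|\le\eps^{-1/4}$ and $\tau=y-x$. Then
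\[
 K(v+x,v+y)=e^{-\tau^2/2}
 \exp\{\eps\tau^3q(\theta+\eps x,\theta+\eps y)\},
\]
and the last exponent is bounded. Taylor's formula in $\eps$, with
$\theta$ fixed, gives
\begin{equation}\label{expand}
 K(v+x,v+y)=e^{-\tau^2/2}\bigl\{1-\tfrac{\ii}{6}\eps\kappa(\eps v)\tau^3
 +\eps^2P_v(x,y)+\eps^{52}R_v(x,y)\bigr\}.
\end{equation}
Here $P_v=\sum_{j,l=0}^dp_{jl}(v)x^jy^l$ has a fixed degree and a bounded
Hermitian matrix of coefficients. The remainder $R_v$ and each of its
derivatives are bounded by polynomials in $|x|,|y|$, uniformly in $n$
and $v$.

Put $\sigma=1/100$, $b=1-\sigma^2$ and $w(x)=(2b/\pi)^{1/4}e^{-bx^2}$.
Let $k$ be $\mathcal N(0,\sigma^2)$, let $\phi$ be independent of $k$ and
uniform on $[0,2\pi]$, and define
\[
 r(x)=\sqrt2\,w(x)\sin(kx+\phi),\qquad
 G(x,y)=\E\,r(x)r(y)=w(x)w(y)e^{-\sigma^2\tau^2/2}.
\]
In kernels which are integrated over $v$ we write $x=s-v$, $y=t-v$. Thus
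$\int_\R G\,dv=e^{-\tau^2/2}$, a kernel which we call $K_0$. On
$T\times T$,
\begin{equation}\label{target}
 K=K_0+\int_{T_1}G\,\bigl\{-\tfrac{\ii}{6}\eps\kappa(\eps v)\tau^3
 +\eps^2P_v\bigr\}\,dv+O(\eps^{52}).
\end{equation}
For $|\tau|\le\eps^{-1/4}$ this follows by averaging \eqref{expand} over
$v$ with the normal density $G/K_0$; the values of $v$ where
\eqref{expand} is not available contribute less than any power of $\eps$.
For larger $|\tau|$ every term is less than any power of $\eps$, because
$|\ip{\psi(\theta_1)}{\psi(\theta_2)}|\le
e^{-c(\theta_2-\theta_1)^2}$ for some $c>0$. This is where we use that
the model is one-to-one.

\paragraph{A cheap phase.}
Put $\Omega=\sigma\sqrt{\log n}$ and $N=\lceil\Omega/|k|\rceil$. We use a
variant of Fej\'er's kernel,
\[
 H(\alpha)=1+\sum_{1\le|j|\le N}\Bigl(1-\frac{|j|-1}{N}\Bigr)
 e^{\ii j\alpha},
 \qquad
 \varphi(x)=k^2\int_0^xH(2ku+2\phi)\,du .
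\]
The function $(1-e^{\ii\alpha})H(\alpha)$ has $2N$ nonzero Fourier
coefficients, each of modulus $1/N$. So the mean of
$2\sin^2(\alpha/2)H(\alpha)^2$ is $1/N\le|k|/\Omega$, and
\begin{equation}\label{cheap}
 \E\,r(x)^2\varphi'(x)^2\le w(x)^2\,\E|k|^5/\Omega .
\end{equation}
The coefficients of $H$ of orders $0$ and $\pm1$ are equal to $1$. Hence
the mean over $\phi$ of $2\sin(kx+\phi)\sin(ky+\phi)H(2ku+2\phi)$ is
$\cos k\tau-\cos k(x+y-2u)$. Integrating over $u$ from $x$ to $y$, we get
\begin{align}
 \E\,r(x)r(y)\{\varphi(y)-\varphi(x)\}
 &=w(x)w(y)\,\E(k^2\tau\cos k\tau-k\sin k\tau)\nonumber\\
 &=-\sigma^4\tau^3G(x,y).\label{cubic}
\end{align}

Our first family of amplitudes has outcomes $(v,k,\phi)$, with Lebesgue
measure for $v\in T_1$ and the above law for $(k,\phi)$. It is
\[
 f(t)=\half\,r(t-v)\{1+\ii\gamma(v)\varphi(t-v)\},\qquad
 \gamma(v)=2\eps\kappa(\eps v)/(3\sigma^4).
\]
Write $g=r\varphi$. By \eqref{cubic} the kernel
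$\int\overline{f(s)}f(t)\,d\mu$ of this family is
\[
 K_1=\int_{T_1}\bigl\{\tfrac14G-\tfrac{\ii}{6}\eps\kappa(\eps v)\tau^3G
 +\tfrac14\gamma^2\,\E\,g(x)g(y)\bigr\}\,dv .
\]

A second family takes care of $P_v$. The matrix $\mathbf 1+\eps(p_{jl})$
has an upper triangular Cholesky factor $\mathbf 1+O(\eps)$. So there are
polynomials $u_j$, depending on $v$, with bounded degrees and
coefficients, such that
\[
 \sum_{j=0}^dx^jy^j+\eps P_v(x,y)
 =\sum_{j=0}^dx^jy^j\,\overline{(1+\eps u_j(x))}\,(1+\eps u_j(y)).
\]
The amplitudes $\eps^{1/2}y^jr(y)(1+\eps u_j(y))$, $y=t-v$, with outcomes
$(j,v,k,\phi)$, have the kernel
\[
 K_2=\int_{T_1}G\,\Bigl\{\eps\sum_jx^jy^j+\eps^2P_v\Bigr\}\,dv .
\]
By \eqref{target}, $K=K_1+K_2+K_3+O(\eps^{52})$ on $T\times T$, where
$K_3$ is the real kernel
\[
 K_3=K_0-\int_{T_1}\Bigl\{\tfrac14G+\tfrac14\gamma^2\,\E\,g(x)g(y)
 +\eps G\sum_jx^jy^j\Bigr\}\,dv .
\]

\paragraph{Positivity of the remainder.}
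We order kernels by positive semi-definiteness. The kernel $K_3$
decreases if we replace $\gamma^2/4$ by the larger number $\eps$, and
$T_1$ by $\R$. The result is a stationary kernel with spectral density
$\frac34\nu-\eps S$, where $\nu$ is the standard normal density and
\[
 S(\xi)=\frac1{2\pi}\,\E\Bigl\{|\widehat g(\xi)|^2
 +\sum_j|\widehat{x^jr}(\xi)|^2\Bigr\}.
\]
Integrate $H$ term by term, and use $N|k|\le\Omega+|k|$. This shows that
$g$ and $x^jr$ are linear combinations of functions
$x^le^{\ii\omega x}w(x)$, with $l$ bounded and $|\omega|\le2\Omega+3|k|$.
The moduli of the coefficients sum to at most $C(1+k^2+\Omega)$. Since
$b<1$, we have $|\widehat{x^lw}(\xi)|^2\le Ce^{-\xi^2/2}$. Therefore
\[
 S(\xi)\le C\Omega^2\nu(\xi)\,\E\bigl\{(1+k^2)^2
 e^{(2\Omega+3|k|)|\xi|}\bigr\}
 \le C\Omega^2\nu(\xi)\,e^{2\Omega|\xi|+9\sigma^2\xi^2}.
\]
For $|\xi|\le8\sqrt{\log n}$ the last exponential is at most $n^{0.22}$,
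so that $\eps S\le\nu/4$. For larger $|\xi|$ we have
$S\le C\Omega^2e^{-0.49\xi^2}$, so that the integral of $(1+\xi^4)S$ over
this range is $O(\eps^{52})$.

Let $K_*$ be the stationary kernel with spectral density
$\eps S(\xi)1\{|\xi|>8\sqrt{\log n}\}$. We have shown that
$K_*=O(\eps^{52})$ and
\[
 \half K_0\le K_3+K_*\le K_0+K_* .
\]
So $K_3+K_*$ is the covariance of a real centred Gaussian process $Z(t)$.
Its variance is at least $\half$, and $Z$ and its first two mean square
derivatives have bounded variance. We take $Z(t)$, on its probability
space, as the third family of amplitudes.

\paragraph{The measurement.}
Together the three families form a curve $\widetilde\Psi(t)$ in one space
$L^2(\mu)$, with
$\ip{\widetilde\Psi(s)}{\widetilde\Psi(t)}=K(s,t)+O(\eps^{52})$ on
$T\times T$. Also $\|\widetilde\Psi''\|=O(1)$, since
$\eps\int\xi^4S\,d\xi=O(1)$.

Take a grid in $T$, including its endpoints, with spacing of order
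$\eps^{10}$. It has $O(\eps^{-11})$ points. Let $A$ and $\widetilde A$ be
the operators whose columns are $\Psi(t)$ and $\widetilde\Psi(t)$ at
these points. Then
$\|A^*A-\widetilde A^*\widetilde A\|=O(\eps^{41})$. For positive matrices
one has $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ (Bhatia 1997, Theorem
X.1.1). Write $\widetilde A=W|\widetilde A|$ with $W$ an isometry. Since
$L^2(\mu)$ is infinite dimensional, the rule $VA=W|A|$ extends to an
isometry $V:\mathcal H^{\otimes n}\to L^2(\mu)$, and
$\|VA-\widetilde A\|=O(\eps^{20})$. Thus $V\Psi-\widetilde\Psi$ is
$O(\eps^{20})$ on the grid and has a bounded second derivative.
Consequently, on all of $T$,
\begin{equation}\label{transfer}
 \|V\Psi-\widetilde\Psi\|+\|V\Psi'-\widetilde\Psi'\|=O(\eps^{10}).
\end{equation}
Let $M_n$ be the measurement defined by $V$.

To bound its loss, fix $t\in T$. Every amplitude in $\widetilde\Psi$ is a
product $r_0h$, where the real factor $r_0$ is $r$, $y^jr$ or $Z$, and
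$h$ is respectively $\half(1+\ii\gamma\varphi)$,
$\eps^{1/2}(1+\eps u_j)$ or $1$. Let $\mathcal B$ be the set of outcomes
where $|r_0'|\ge\eps^{-8}|r_0|$. Choose $a=0$ on $\mathcal B$ and
$a=r_0'/r_0$ elsewhere. Then
\[
 \widetilde\Psi'-a\widetilde\Psi=r_0h'+r_0'h\,1_{\mathcal B}.
\]
In the first two families $r_0'/r_0=j/y-2by+k\cot(ky+\phi)$, with $j=0$
in the first. Give $y$ the probability density $w^2$. Then $\mathcal B$
has probability $O(\eps^8)$, and $r_0'h/w$ has a bounded fourth moment.
In the third family $Z'/Z$ has a Cauchy distribution, possibly
degenerate, with bounded location and scale. So again $\mathcal B$ has
probability $O(\eps^8)$, and $Z'$ has a bounded fourth moment. By the
Cauchy--Schwarz inequality, $\|r_0'h1_{\mathcal B}\|=O(\eps^2)$.

Since $|a|\le\eps^{-8}$, \eqref{loss} and \eqref{transfer} now give
$\ell(t)^{1/2}\le\|r_0h'\|+O(\eps^2)$. The third family contributes
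nothing to $\|r_0h'\|^2$, and the second contributes $O(\eps^3)$. By
\eqref{cheap} the first contributes at most
\[
 \frac{\E|k|^5}{4\Omega}\int_{T_1}\gamma(v)^2w(t-v)^2\,dv
 \le\frac{C\eps^2\kappa(\eps t)^2}{\sqrt{\log n}}+O(\eps^3).
\]
Multiplying by $4n$ proves Theorem 1(a).

\section{The unavoidable loss for pure states}

We prove Theorem 1(b). By \eqref{local}, the quantity
$\im(\overline{f'}f'')$ integrates over the outcomes to $\eps\kappa$,
whatever the measurement. Moreover the amplitudes contain almost no
frequencies much larger than $\sqrt{\log n}$. The following inequality
turns these two facts into a lower bound for the motion of the phases.

For a smooth complex function $F$ on $\R$ with compact support, put
\[
 \beta=\frac{|\im(\overline FF')|}{|F|},\qquad
 \|F\|_*^2=\sum_{l=0}^6\int(1+x^2)|F^{(l)}(x)|^2\,dx ,
\]
with $\beta=0$ where $F=0$. Given a number $\Omega$, let $F_>$ be the
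part of $F$ with frequencies outside $[-\Omega,\Omega]$.

\begin{lemma}
For every such $F$, and every $\Omega$ larger than an absolute constant,
\[
 \Bigl|\int\im(\overline{F'}F'')\Bigr|\le C\|F\|_*
 \bigl\{\Omega^{1/2}\|\beta\|_2+\Omega^2\|F_>\|_{H^3}
 +e^{-\Omega^2/2}\|F\|_*\bigr\}.
\]
\end{lemma}

\begin{proof}
Normalize so that $\|F\|_*=1$. Put $\eta=e^{-\Omega^2}$,
$R=(|F|^2+\eta^2)^{1/2}$ and $h=\log R$; then $|h|\le C\Omega^2$. Let
$j=\im(\overline FF')$ and $W=\im(\overline{F'}F'')$. Since
$W|F|^2=j'\re(\overline FF')-j\re(\overline FF'')$, we have
\begin{equation}\label{three}
 \int W=\int\frac{\eta^2W}{R^2}
 -\int\frac{j\re(\overline FF'')}{R^2}-\int j''h .
\end{equation}
If $u$ is the real or the imaginary part of $F$, then
\[
 \int\frac{\eta^2u'^2}{u^2+\eta^2}=-\eta\int u''\arctan(u/\eta)\le C\eta .
\]
By the Cauchy--Schwarz inequality, the first term in \eqref{three} is
therefore at most $C\eta^{1/2}$ in modulus. The second is at most
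$\|\beta\|_2$.

For the third, fix a real even Schwartz function $\zeta$ whose Fourier
transform equals $1$ on $[-2,2]$, and put
$\zeta_\Omega(x)=\Omega\zeta(\Omega x)$. Let $j_0$ be formed from $F-F_>$
as $j$ is from $F$. Then $j_0*\zeta_\Omega=j_0$, and so
\[
 \|(j-j*\zeta_\Omega)''\|_1\le C\|(j-j_0)''\|_1\le C\|F_>\|_{H^3}.
\]
Hence $\int j''h$ differs from $\int j\,(h*\zeta_\Omega'')$ by at most
$C\Omega^2\|F_>\|_{H^3}$. As $|j|=\beta|F|$, it remains to prove
\begin{equation}\label{key}
 \|F\cdot(h*\zeta_\Omega'')\|_2\le C\Omega^{1/2}.
\end{equation}

Define
\[
 A=\min\bigl(|F'|^2/|F|,\ \Omega|F'|\bigr),\qquad
 S(t)=\max_{0\le l\le5}\ \max_{|x|\le1}|F^{(l)}(t+x)| .
\]
Sobolev's inequality gives $\|S\|_2\le C$. We also have
$\|A\|_2^2\le C\Omega$. Indeed, let $u$ again be the real or the
imaginary part of $F$. Integrate the derivative of
$u'^2\arctan(\Omega u/u')$ over each component of $\{u'\ne0\}$. The
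boundary terms vanish, and we find
\[
 \Omega\int\frac{u'^4}{u'^2+\Omega^2u^2}\le(\pi+\half)\int|u'u''|\le C .
\]
But $A^2$ is at most $C\Omega^2u'^4/(u'^2+\Omega^2u^2)$, for whichever of
the two parts has the larger $|u'|$. Thus \eqref{key} will follow from the
pointwise bound
\begin{equation}\label{pointwise}
 |F(t)|\,|h*\zeta_\Omega''(t)|\le C\{A(t)+S(t)\}.
\end{equation}

Fix $t$; functions written without an argument are now evaluated at $t$.
If $|F|\le S\Omega^{-4}$, then \eqref{pointwise} follows from
$|h|\le C\Omega^2$. So suppose $|F|>S\Omega^{-4}$, and write
\begin{equation}\label{second}
 h*\zeta_\Omega''(t)=\half\Omega^2\int\zeta''(y)\,\delta(y/\Omega)\,dy,
 \qquad \delta(x)=h(t+x)+h(t-x)-2h(t).
\end{equation}
The range $|y|>\Omega^{1/6}$ contributes at most $C$, by the rapid decay
of $\zeta''$. This is acceptable since $|F|\le S$.

For $|x|\le1$ put $B=|F'||x|+Sx^2$ and
$L(x)=\log^+(|F(t)|/|F(t+x)|)$. We claim that
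\begin{equation}\label{delta}
 R\,|\delta(x)|\le C\{\min(B^2/R,B)+Sx^2\}\{1+L(x)+L(-x)\}.
\end{equation}
Between $t-x$ and $t+x$ the function $R(\cdot)$ differs from $R$ by at
most $B$. If $B\le R/2$, then $x^2|h''|\le C(B^2/R^2+Sx^2/R)$ on that
interval, which gives \eqref{delta}. If $B>R/2$, use instead
$-L(\pm x)\le h(t\pm x)-h(t)\le B/R$. With $x=y/\Omega$, the first brace
in \eqref{delta} is at most $C\Omega^{-2}(1+y^2)(A+S)$.

To control $L$ we use the familiar interpolation argument for sublevel
sets; compare Carbery, Christ and Wright (1999). For
$1\le Y\le\Omega^{1/6}$ and $s>0$ let
$\mathcal E=\{|y|\le Y:L(y/\Omega)\ge s\}$. If its measure $|\mathcal E|$
is positive, then $\mathcal E$ contains five points at mutual distances
at least $|\mathcal E|/5$. Interpolate $F(t+y/\Omega)$ at these points by
Lagrange's formula, and evaluate at $y=0$. This gives
\[
 |F|\le Ce^{-s}|F|\,(Y/|\mathcal E|)^4+CS(Y/\Omega)^5 .
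\]
The last term is at most $C\Omega^{-1/6}|F|\le\half|F|$. Therefore
$|\mathcal E|\le CYe^{-s/4}$, and integration over $s$ gives
$\int_{-Y}^YL(y/\Omega)\,dy\le CY$. Since $\zeta''$ decays rapidly,
inserting \eqref{delta} in \eqref{second} now proves \eqref{pointwise}.
\end{proof}

Now take any measurement, refined so that its amplitudes $f_z$ are
scalar. Fix $\theta=\eps v\in\Theta$. Let $\chi$ be smooth, with
$0\le\chi\le1$, supported in $[-1,1]$ and equal to $1$ near $0$. With $w$
as in Section 3, put
\[
 w_n(x)=w(x)\chi(\eps^{1/4}x),\quad \Phi(x)=w_n(x)\Psi(v+x),\quad
 F_z(x)=w_n(x)f_z(v+x).
\]
Because $V$ is an isometry, any Hermitian form in $F_z$ integrates over
$z$ to the same form in $\Phi$. So \eqref{local} and \eqref{loss} give
\[
 \iint\im(\overline{F_z'}F_z'')\,dx\,d\mu=\eps\kappa(\theta)+O(\eps^2),
 \qquad
 \int\|\beta_z\|_2^2\,d\mu\le\int w_n(x)^2\ell(v+x)\,dx .
\]
By \eqref{expand}, $\ip{\Phi(x)}{\Phi(y)}$ equals
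$w(x)w(y)e^{-\tau^2/2}$ times a polynomial, apart from an error which is
$O(\eps^{52})$ in every Schwartz seminorm. The coefficients of the
polynomial differ from those of $1$ by $O(\eps)$. Consequently
$\|\Phi\|_*\le C$ for large $n$, and
\[
 \|\widehat\Phi(\xi)\|^2
 =O\bigl(e^{-\xi^2/4}+\eps^{52}(1+|\xi|)^{-8}\bigr).
\]
Choose $\Omega=4\sqrt{\log n}$. Then $\Omega^2\|\Phi_>\|_{H^3}$ and
$e^{-\Omega^2/2}$ are both $O(\eps^2)$. Apply the lemma to each $F_z$,
integrate over $z$, and use the Cauchy--Schwarz inequality. After
division by $\eps$ and squaring, the result is
\[
 \kappa(\theta)^2\le C\sqrt{\log n}\int w_n(x)^2D(\theta+\eps x;M)\,dx
 +O(\eps),
\]
uniformly in $\theta$ and $M$. Finally integrate over those $\theta\in U$
which are at distance at least $\eps^{3/4}$ from the endpoints of $U$.
Since $\int w_n^2\le1$, this proves Theorem 1(b).

\section{States of full rank}

For states of full rank the amplitudes have no zeros, and the device of
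Section 3 is not available. We collect some algebra, then prove the lower
bound of Theorem 2, and then attain it.

For a one-particle operator $A$, let $A_k$ be its copy on particle $k$.
Write $\bar A=n^{-1}\sum_kA_k$, and call
$\F(A)=\eps^{-1}(\bar A-\ip{\psi}{A\psi})$ a \emph{fluctuation operator}.
A product of a fixed number of fluctuation operators, applied to $\Psi$,
has bounded norm. This is because, in the expansion of its squared norm,
all terms in which some particle occurs only once vanish.

Put $\rho^\circ=\ii[\rho,\lambda]$, which is nonzero by assumption. From
$\rho\lambda=\dot\rho-\frac{\ii}{2}\rho^\circ$ we get
\[
 \ii[\rho^{\otimes2},\lambda\otimes\lambda]
 =\dot\rho\otimes\rho^\circ+\rho^\circ\otimes\dot\rho\ne0 .
\]
Hence $J>0$, and $\Gamma$ is symmetric under exchange of the particles.
Moreover
\begin{equation}\label{alg}
 J=2\tr\Gamma(\dot\rho\otimes\rho^\circ),\qquad
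 \tr\dot\lambda\rho^\circ=-8\kappa,\qquad \tr\lambda\rho^\circ=0 .
\end{equation}
A partial trace of \eqref{Gamma} gives
$\rho\circ\tr_1\{(\rho\otimes\mathbf 1)\Gamma\}=0$. Since $\rho$ has full
rank,
\begin{equation}\label{degenerate}
 \tr_1\{(\rho\otimes\mathbf 1)\Gamma\}=0 .
\end{equation}
The vectors $\Gamma_{kl}\Psi$, $k<l$, are therefore orthogonal, and
\begin{equation}\label{Gn}
 \|\Gamma^{(n)}\Psi\|^2\le2J,\qquad\text{where}\quad
 \Gamma^{(n)}=n^{-1}\sum_{k\ne l}\Gamma_{kl}.
\end{equation}

\paragraph{The lower bound.}
Put $Q=\half\F(\lambda)$. Since $\tr\rho\dot\lambda=-I=-4$,
\[
 \Psi'=Q\Psi,\qquad \Psi''=(Q^2-2)\Psi+O(\eps).
\]
Full rank lets us write $\dot\psi=(\mathbf 1\otimes B)\psi$, with a smooth
operator $B(\theta)$ on $\mathcal K$. Then $\widetilde Q=\F(B)$ commutes
with $Q$ and with $m(z)$, and $\widetilde Q\Psi=Q\Psi$. Hence also
$\widetilde Q^2\Psi=Q^2\Psi$.

Discard the outcomes with $m(z)=0$, so that $f_z$ never vanishes. Let $P$
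be a polynomial, with bounded degree and coefficients, in fluctuation
operators on $\mathcal K^{\otimes n}$. Jensen's inequality gives
\[
 \int\bigl(\|Pf\|/\|f\|\bigr)^{2l}\,p\,d\mu
 \le\ip{\Psi}{(P^*P)^l\Psi}=O(1)\qquad(l=1,2,\dots).
\]
Every derivative of $f$ has the form $Pf$. It follows that $a=p'/(2p)$
and its derivatives have bounded moments of all orders, uniformly over
measurements. The residual $e=f'-af=(\widetilde Q-a)f$ therefore
satisfies
\[
 \int\|e\|^2d\mu=\ell,\qquad \int\|e''\|^2d\mu=O(1).
\]
Substituting $f'=af+e$, one checks the identity
\begin{equation}\label{identity}
 \im\ip{f'}{f''}=\bigl(\im\ip{af}{e}\bigr)'+\im\ip{e}{2f''-a^2f-e'} .
\end{equation}

We may pass to a subsequence along which $\int_UD\,d\theta$ converges to
its lower limit, and assume that limit finite. Let $\|\cdot\|_U$ be the
norm of $L^2(d\theta\,d\mu)$ over $\theta\in U$; then $\|e\|_U=O(\eps)$.
The usual interpolation inequality for derivatives, on the long interval
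$U/\eps$, gives
\[
 \|e'\|_U^2\le C\|e\|_U(\|e\|_U+\|e''\|_U)=O(\eps).
\]
Also $\widetilde Q^2f-a^2f=(\widetilde Q+a)e$, and by the moment bounds
\[
 \|(\widetilde Q+a)e\|_U^2\le\|e\|_U\,
 \|(\widetilde Q+a)^*(\widetilde Q+a)(\widetilde Q-a)f\|_U=O(\eps).
\]
Thus $2f''-a^2f-e'=m^{1/2}(Q^2-4)\Psi+O(\eps^{1/2})$ in this norm.

The operator $X=Q-\int a\,m\,d\mu$ on $\mathcal H^{\otimes n}$ is
self-adjoint. Since $X\Psi=\int m^{1/2}e\,d\mu$, we have
$\|X\Psi\|^2\le\ell$. Multiply \eqref{identity} by a smooth real function
$u(\theta)$ supported in the interior of $U$, and integrate. The
derivative term contributes $O(\eps^2)$, after integration by parts. So
\[
 \eps\int u\kappa\,d\theta
 =\int u\,\im\ip{X\Psi}{Q^2\Psi}\,d\theta+O(\eps^{3/2}).
\]
Now $Q^2\Psi=\Psi+(4n)^{-1}\sum_{k\ne l}\lambda_k\lambda_l\Psi+O(\eps)$,
and by \eqref{Gamma}
\[
 2\im\ip{X\Psi}{\lambda_k\lambda_l\Psi}
 =\tr\bigl(X\,\ii[\rho^{\otimes n},\lambda_k\lambda_l]\bigr)
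 =\re\ip{X\Psi}{\Gamma_{kl}\Psi}.
\]
With \eqref{Gn} this gives
$|\im\ip{X\Psi}{Q^2\Psi}|\le\{\frac18\sqrt{2J}+O(\eps)\}\ell^{1/2}$.
Since $\ell^{1/2}=\half\eps D^{1/2}$, we conclude that
\[
 \Bigl|\int u\kappa\,d\theta\Bigr|\le
 \Bigl(\int\frac{u^2J}{128}\,d\theta\Bigr)^{1/2}
 \Bigl(\int_UD\,d\theta\Bigr)^{1/2}+O(\eps^{1/2}).
\]
Let $n\to\infty$, and then let $u\to\kappa/J$ in $L^2(U)$. As
$\Delta=128\kappa^2/J$ when $I=4$, this proves Theorem 2(b).

\paragraph{Two statistics.}
Put $\alpha=-8\kappa/J$. The proof just given suggests that, instead of
the score $\sum_k\lambda_k$, one should measure
$\sum_k\lambda_k+\alpha\Gamma^{(n)}$. We show that this can be done
approximately for all $\theta$ at once, by measuring an estimator
together with an ancillary statistic.

For a self-adjoint matrix $s$ on $\mathcal H$ put $h=s-\rho(\theta)$ and
\[
 \Xi(\theta,s)=\tr\lambda h+\alpha\tr\Gamma(h\otimes h).
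\]
Then
\[
 \dot\Xi(\theta,s)=-4+\tr\dot\lambda h
 -2\alpha\tr\Gamma(\dot\rho\otimes h)+O(\|h\|^2),
\]
and by \eqref{alg} the linear part vanishes for $h=\rho^\circ$. The curve
$\rho(\Theta)$ is embedded, so the implicit function theorem gives a
smooth function $\vartheta(s)$ near it, with $\Xi(\vartheta(s),s)=0$ and
$\vartheta(\rho(\theta))=\theta$. On the curve
$\nabla\vartheta=\lambda/4$.

Define the bracket $\{g_1,g_2\}(s)=\ii\tr s[\nabla g_1,\nabla g_2]$ and
the vector field $\mathcal D=\{\vartheta,\cdot\,\}$. On the curve,
$\mathcal D$ is differentiation in the direction $\rho^\circ/4$. Put
\[
 y_0(s)=\dot\Xi(\theta,s)+4,\qquad
 x(s)=\frac{4\tr\rho^\circ(s-\rho)}{\tr(\rho^\circ)^2},
 \qquad\text{both at }\theta=\vartheta(s).
\]
On the curve $y_0=\mathcal Dy_0=x=0$ and $\mathcal Dx=1$. Our ancillary
statistic is
\[
 y=y_0-x\,\mathcal Dy_0+\half x^2\mathcal D^2y_0 .
\]
Both $y-y_0$ and
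\[
 \mathcal Dy=(1-\mathcal Dx)(\mathcal Dy_0-x\,\mathcal D^2y_0)
 +\half x^2\mathcal D^3y_0
\]
vanish on the curve together with their gradients. Expanding $\Xi$ in its
first argument about $\vartheta(s)$, we obtain
\begin{equation}\label{taylor}
 \Xi(\theta,s)=4(\vartheta-\theta)-(\vartheta-\theta)y
 +c(\theta)(\vartheta-\theta)^2+O(\|h\|^3)
\end{equation}
for a bounded function $c$. Extend $\vartheta$ and $y$ from a
neighbourhood of the curve to smooth real functions of compact support.

\paragraph{The measurement.}
We turn functions into observables by the Weyl calculus (Anderson 1969).
If $g(s)=\int\widehat g(A)e^{\ii\tr As}dA$, the integral being over
self-adjoint matrices, put $\Op(g)=\int\widehat g(A)e^{\ii\bar A}dA$. Let
$\F_a$ be the fluctuation operators of an orthonormal basis of
self-adjoint matrices. For a polynomial $P(h)$, let $P(\F)$ be obtained by
substituting $\F_a$ for the coordinates of $h$, in symmetric order. Let
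$\|\Phi\|_{(l)}$ be the largest norm of a monomial of degree at most $l$
in the $\F_a$ applied to the vector $\Phi$. We need three facts about
smooth functions of compact support.

First, let $P$ be the Taylor polynomial of $g$ at $\rho$ of degree $l-1$.
Expanding $e^{\ii\bar A}=e^{\ii\tr A\rho}e^{\ii\eps\F(A)}$ gives
\begin{equation}\label{op1}
 \|\{\Op(g)-P(\eps\F)\}\Phi\|=O(\eps^l)\,\|\Phi\|_{(l)} .
\end{equation}
Second, in operator norm,
\begin{equation}\label{op2}
 \ii n[\Op(g_1),\Op(g_2)]=\Op(\{g_1,g_2\})+O(1/n).
\end{equation}
To see this, put $E=\ii[A,B]$, so that $\ii n[\bar A,\bar B]=\bar E$.
Duhamel's formula gives
\[
 \ii n[e^{\ii\bar A},e^{\ii\bar B}]
 =-\bar Ee^{\ii(\bar A+\bar B)}+O(1/n)
 =\ii\,\partial_ue^{\ii(\bar A+\bar B+u\bar E)}\big|_{u=0}+O(1/n),
\]
with constants polynomial in $\|A\|$ and $\|B\|$. The bracket of
$e^{\ii\tr As}$ and $e^{\ii\tr Bs}$ is exactly
$\ii\,\partial_ue^{\ii\tr(A+B+uE)s}|_{u=0}$. Integration against
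$\widehat g_1(A)\widehat g_2(B)$ gives \eqref{op2}. Third, conjugating
$\Op(g)$ by $e^{\ii un\bar A}$ just conjugates the argument of $g$ by a
unitary matrix. So $\ii n[\bar A,\Op(g)]$ is again of the form
$\Op(g_1)$, with $g_1$ independent of $n$, and is bounded.

Put $S=(\Op(\vartheta)-\theta)/\eps$ and $Y=\Op(y)/\eps$. By \eqref{op2},
and \eqref{op1} applied to $\mathcal Dy$, we have
$\|[S,Y]\Phi\|=O(\eps^2)\|\Phi\|_{(2)}$. By the third fact $[\F_a,Y]$ and
$[\F_b,[\F_a,Y]]$ are bounded, so that
$\|e^{-\ii uY}\Phi\|_{(2)}=O(1+u^2)\|\Phi\|_{(2)}$. Therefore
\begin{equation}\label{gentle}
 \|(e^{\ii uY}Se^{-\ii uY}-S)\Phi\|
 =O\bigl(\eps^2(1+|u|^3)\bigr)\|\Phi\|_{(2)} .
\end{equation}

Adjoin a pointer with position $\mathsf q$ and momentum $\mathsf p$, in a
centred Gaussian state $\chi$ with $\|\mathsf q\chi\|=\delta$. Let $M_n$
be the joint measurement of the commuting observables
\[
 e^{\ii Y\mathsf p}\Op(\vartheta)e^{-\ii Y\mathsf p}
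 \qquad\text{and}\qquad
 \widehat Y=e^{\ii Y\mathsf p}\,\mathsf q\,e^{-\ii Y\mathsf p}
 =Y+\mathsf q .
\]
Neither depends on $\theta$. Put
$\widehat S=e^{\ii Y\mathsf p}Se^{-\ii Y\mathsf p}$. For $l=1,2$, let
$\vartheta_l$ and $y_l$ be the Taylor terms of degree $l$ of $\vartheta$
and $y$ at $\rho$. Consider vectors obtained from
$\Phi_0=\Psi\otimes\chi$ by applying polynomials in $\F_a$ and
$\mathsf q$ with bounded degree and coefficients. On such vectors, for
fixed $\delta$, \eqref{op1} and \eqref{gentle} give
\[
 \widehat S=\vartheta_1(\F)+\eps\vartheta_2(\F)+O(\eps^2),\qquad
 \widehat Y=\mathsf q+y_1(\F)+\eps y_2(\F)+O(\eps^2).
\]
Since $\|\widehat S\|=O(1/\eps)$, we may apply $\widehat S$ to these
expansions at the price of an error $O(\eps)$. The commutator of
$\vartheta_1(\F)$ and $y_1(\F)$ is $\eps$ times a fluctuation operator,
because $\mathcal Dy=0$ on the curve. Now let
\[
 \Sigma=4\widehat S/\eps-\widehat S\widehat Y+c\,\widehat S^2,
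\]
which is a real function of the outcome. Comparing with the terms of
degrees one and two in \eqref{taylor}, we find
\[
 \Sigma\Phi_0=\{\eps^{-2}\Xi(\theta,\rho+\eps\F)
 -\mathsf q\,\vartheta_1(\F)\}\Phi_0+O(\eps).
\]
By \eqref{degenerate},
$\eps^{-2}\Xi(\theta,\rho+\eps\F)
=\sum_k\lambda_k+\alpha\Gamma^{(n)}+\bar A$ for some bounded self-adjoint
$A$, and $\bar A\Phi_0=(\tr\rho A)\Phi_0+O(\eps)$. We use
$a=\half\eps(\Sigma-\tr\rho A)$ in \eqref{loss}. With \eqref{Gn} this
gives
\[
 D(\theta;M_n)^{1/2}\le
 \Bigl\|\Bigl(\sum_k\lambda_k-\Sigma+\tr\rho A\Bigr)\Phi_0\Bigr\|
 \le|\alpha|\sqrt{2J}+\half\delta+O(\eps).
\]
Here $2\alpha^2J=\Delta$. Letting $\delta$ tend to zero slowly enough
with $n$ proves Theorem 2(a).

\section{Spin-half models and open problems}

Let $\rho=\half(\mathbf 1+\vec u\cdot\vec\sigma)$, where $\vec u(\theta)$
has constant length $R\in(0,1]$. Then
$\lambda=\dot{\vec u}\cdot\vec\sigma$, and
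\[
 I=\|\dot{\vec u}\|^2,\qquad
 \kappa=\frac{2\,\vec u\cdot(\dot{\vec u}\times\ddot{\vec u})}
 {\|\dot{\vec u}\|^3}.
\]
For $R=1$, $\kappa$ is twice the geodesic curvature, which vanishes on an
interval precisely for arcs of great circles. A measurement on any fixed
number of copies with no loss on an interval could be repeated without
loss. By Theorem 1(b) this forces $\kappa=0$ there. So we recover the
impossibility theorem of Barndorff-Nielsen and Gill.

Their example is the circle of known colatitude $\eta\in(0,\pi)$, with
the longitude $\theta$ unknown. Let $\theta$ range over an interval of
length less than $2\pi$. Here $I=R^2\sin^2\eta$ and $\kappa=2\cot\eta$.
For $R<1$, formula \eqref{J} gives $J=8I^2R^2/(1+R^2)$. If
$\eta\ne\pi/2$, the two theorems yield
\[
 \inf_M\sup_\theta D(\theta;M)\asymp\frac{\cos^2\eta}{\sqrt{\log n}}
 \qquad(R=1)
\]
and
\[
 \inf_M\sup_\theta D(\theta;M)\longrightarrow(1+R^2)\cos^2\eta
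 \qquad(0<R<1).
\]
The limits $n\to\infty$ and $R\to1$ therefore do not commute. An
arbitrarily small fixed amount of depolarizing noise raises the limiting
loss from zero to about $2\cos^2\eta$.

Several questions remain. We have not found the best constant in Theorem
1, nor the exact rate for pure state curves in higher dimensions with
$\kappa\equiv0$. States of intermediate rank and vector parameters are not
treated. Finally, our statements concern Fisher information, and we make
no claim about the second order mean square error of an estimator. The
distinction matters for pure states, where our measurements exploit
outcomes of nearly zero probability; compare the discussion of null
measurements by Girotti, Godley and Gu\c t\u a (2023).

\section*{References}

\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep0pt}

\item Anderson R F V 1969 The Weyl functional calculus
{\it J. Funct. Anal.} {\bf 4} 240--267

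\item Barndorff-Nielsen O E and Gill R D 2000 Fisher information in
quantum statistics {\it J. Phys. A} {\bf 33} 4481--4490;
quant-ph/9808009

\item Bhatia R 1997 {\it Matrix Analysis} (New York: Springer)

\item Braunstein S L and Caves C M 1994 Statistical distance and the
geometry of quantum states {\it Phys. Rev. Lett.} {\bf 72} 3439--3443

\item Carbery A, Christ M and Wright J 1999 Multidimensional van der
Corput and sublevel set estimates {\it J. Amer. Math. Soc.} {\bf 12}
981--1015

\item Efron B 1975 Defining the curvature of a statistical problem (with
applications to second order efficiency) {\it Ann. Statist.} {\bf 3}
1189--1242

\item Fujiwara A 2006 Strong consistency and asymptotic efficiency for
adaptive quantum estimation problems {\it J. Phys. A} {\bf 39} 12489

\item Gill R D and Massar S 2000 State estimation for large ensembles
{\it Phys. Rev. A} {\bf 61} 042312

\item Girotti F, Godley A and Gu\c t\u a M 2023 Optimal estimation of
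pure states with displaced-null measurements, arXiv:2310.06767

\item Hayashi M (ed) 2005 {\it Asymptotic Theory of Quantum Statistical
Inference} (Singapore: World Scientific)

\item Helstrom C W 1967 Minimum mean-squared error of estimates in
quantum statistics {\it Phys. Lett. A} {\bf 25} 101--102

\item Matsumoto K 2010 On the first order asymptotic theory of quantum
estimation, arXiv:1005.4759

\item Miyazaki J and Matsumoto K 2022 Imaginarity-free quantum
multiparameter estimation {\it Quantum} {\bf 6} 665; arXiv:2010.15465

\item Nagaoka H 1987 On Fisher information of quantum statistical models;
English translation in Hayashi (2005)

\item Taherpour A, Taherpour A and Khattab T 2026 Global minimax readout
of a qubit direction, arXiv:2608.16840

\item Toscano F, Bastos W P and de Matos Filho R L 2017 Attainability of
the quantum information bound in pure state models, arXiv:1701.09144

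\item Uhlmann A 1986 Parallel transport and ``quantum holonomy'' along
density operators {\it Rep. Math. Phys.} {\bf 24} 229--240

\item Wiseman H M and Killip R B 1997 Adaptive single-shot phase
measurements: a semiclassical approach {\it Phys. Rev. A} {\bf 56} 944

\item Yang Y, Chiribella G and Hayashi M 2019 Attaining the ultimate
precision limit in quantum state estimation {\it Commun. Math. Phys.}
{\bf 368} 223--293; arXiv:1802.07587

\end{list}

\end{document}
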